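# Strict Chebyshev Approximation by Admissible Subsets and the Pólya Algorithm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Let $E$ be the space $C_b(X)$ of bounded continuous real functions on a nonempty topological space $X$, with the uniform norm $\|\cdot\|$. For discrete $X$ this is the space $B(X)$ of all bounded functions. We also allow $E=L_\infty(\mu)$ for a probability measure $\mu$; then inequalities hold almost everywhere and suprema are essential. We write $\vee,\wedge$ for the lattice operations, and $r_\pm=(\pm r)\vee0$. Fix a weight $w\in E$ with $\delta=\inf w>0$, and put
$$\|r\|_w=\|wr\|,\qquad \kappa=\|w\|/\delta .$$
For a nonempty set $G\subset E$ and $f\in E$ let
$$\theta=\inf\{\|f-h\|_w:h\in G\},\qquad G_f=\{g\in G:\|f-g\|_w=\theta\},\qquad e_g=w(f-g).$$

**Definition 1** (Smarzewski [12]). The set $G$ is *admissible* with respect to $E$ if

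(i) each $r\in E$ has a least majorant $Lr$ and a greatest minorant $Ur$ in $G$;

(ii) $G$ is stable under addition of positive constants, or under their subtraction.

If both alternatives in (ii) hold, we call $G$ *fully admissible*.

The three classes treated in [12] are fully admissible in $B(X)$. They are the semi-isotone functions $P_s$, the functions $H_\omega$ with a prescribed modulus of continuity, and the even functions. It is shown there that $G_f=[l,u]\cap G$, where
$$l=L(f-\theta/w),\qquad u=U(f+\theta/w). \tag{1}$$
Typically $l\ne u$, because the norm takes no account of errors smaller than $\theta$. We ask whether one element of $[l,u]\cap G$ is optimal at every level of the error, and whether $L$ and $U$ suffice to find it.

**Definition 2.** Let $g,h\in G$. We say that $h$ *improves* $g$ if
$$\sup\{|e_g(x)|:|e_g(x)|>|e_h(x)|\}>\sup\{|e_h(x)|:|e_h(x)|>|e_g(x)|\},$$
where $\sup\varnothing=0$. If no element of $G$ improves $g$, then $g$ is a *strict approximation* to $f$.

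Every strict approximation belongs to $G_f$. The definition carries over to errors of approximation the notion of tightness which Sheffield and Smart [11] introduced for Lipschitz extensions. On a finite set, an improvement lowers the decreasingly ordered list of absolute errors lexicographically. Thus the strict approximation of Rice [10], which minimizes that list, is strict in our sense.

In Section 2 we prove that if $G$ is fully admissible, then each $f\in E$ has exactly one strict approximation $Sf$. An iteration of (1) with $n$ steps gives it to within $\theta/(2n\delta)$. Uniqueness can fail if only one alternative in (ii) holds. In Section 3 we show that, among sets invariant under constants, the admissible ones are exactly those with an order-preserving selection of best approximations, and that $S$ is the only such selection which is sunny. Sections 4 and 5 identify $Sf$ as the uniform limit of the best $L_p$ approximations as $p\to\infty$ (the Pólya algorithm) in two cases:

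- $G=P_s$ on a cube, with continuous data;
- $G=H_\omega$ on a compact metric space carrying a measure of full support, with arbitrary bounded measurable data.

For Hölder data on a cube, and a Hölder modulus $\omega$, the rate is $p^{-1}\log p$, and this order is sharp. For $P_s$ we also find the best constant.

Rice's construction is for finite sets. For subspaces, Descloux [6] proved that the Pólya algorithm converges to it there, and that the algorithm may diverge on an interval. The rate on finite sets is $O(1/p)$ [7]. Strict isotone approximation on finite ordered sets was studied by Stout [13]. On infinite sets, Darst [3] proved convergence of the algorithm for the functions measurable with respect to a sub-$\sigma$-algebra. For nondecreasing functions on $[0,1]$ it converges when $f$ is continuous [5], but may diverge when $f$ is only bounded and measurable [4]. Theorem 1 gives a unique strict approximation in the latter case too. Isotone approximation on a cube was studied in [8], and we claim no novelty for mere convergence in Theorem 3 when $s=0$ and $w=1$. Lipschitz properties of best approximation from related classes are treated in [2, 14]. We know of no earlier existence and uniqueness theorem for strict approximation by general admissible sets on infinite domains, nor of a convergence theorem for the Pólya algorithm in $H_\omega$.

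## 2. Strict Approximation by Admissible Subsets

Up to and including Corollary 2, $G$ is fully admissible. The space $E$ is isometrically isomorphic, as an algebra and a lattice, to the space of continuous functions on a compact Hausdorff space. For $a,b\in E$ with $a\ge0$ we have
$$\sup\{a(x):b(x)>0\}=\lim_{k\to\infty}\|a\wedge kb_+\|, \tag{2}$$
so the isomorphism respects Definition 2. In the proofs of Sections 2 and 3 we may therefore take $E=C(X)$ with $X$ compact Hausdorff. Define
$$d(x,y)=\sup\{g(x)-g(y):g\in G\}\in(-\infty,+\infty].$$
This function is lower semicontinuous, and $d(x,x)=0$. The first lemma uses the two-point argument familiar from the Stone–Weierstrass theorem.

**Lemma 1.** *The set $G$ is a closed convex sublattice of $C(X)$, and*
$$Ur(x)=\min_y\,[r(y)+d(x,y)],\qquad Lr(y)=\max_x\,[r(x)-d(x,y)]. \tag{3}$$

*Proof.* For $g,h\in G$ we have $L(g\wedge h)\le g$ and $L(g\wedge h)\le h$. Hence $g\wedge h=L(g\wedge h)\in G$, and likewise $g\vee h\in G$.

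Clearly $Ur(x)\le Ur(y)+d(x,y)\le r(y)+d(x,y)$. Let $c$ be smaller than the minimum in (3). For each $y$ there is $g_y\in G$ with $g_y(x)-g_y(y)>c-r(y)$. After adding a constant, $g_y(x)=c$ and $g_y(y)<r(y)$. By compactness, the minimum of finitely many $g_y$ is a minorant of $r$, so $Ur(x)\ge c$. The formula for $L$ is symmetric.

By (3), $G$ consists of all continuous $r$ satisfying $r(x)-r(y)\le d(x,y)$ for all $x,y$. Thus it is closed and convex. ∎

For $g\in G$ put $\Delta_g(x,y)=d(x,y)-g(x)+g(y)\ge0$, and write $x\to_g y$ if $\Delta_g(x,y)=0$. This relation is closed and reflexive, and
$$x\to_g y\quad\text{implies}\quad (h-g)(x)\le(h-g)(y)\quad\text{for all }h\in G. \tag{4}$$
For $\varepsilon\ge 0$ consider the following conditions on $g$ and $e=e_g$.

(A) For every $x$ there is $y$ with $x\to_g y$ and $e(x)+e(y)\le0$.

(B$_\varepsilon$) For every $y$ there is $x$ with $x\to_g y$ and $e(x)+e(y)\ge-\varepsilon$.

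We call $g$ *balanced* for $f$ if (A) and (B$_0$) hold. Changing the signs of $G$, $f$ and $g$ interchanges these two conditions.

**Lemma 2.** *An element $g\in G$ is a strict approximation to $f$ if and only if it is balanced for $f$.*

*Proof.* Let $g$ be balanced, let $h\in G$, and suppose $|e_h(x)|<|e(x)|$. By symmetry we may assume $e(x)>0$, so that $h(x)>g(x)$. For the point $y$ given by (A), (4) yields $h(y)>g(y)$. Therefore
$$|e_h(y)|>|e(y)|\ge|e(x)|. \tag{5}$$
Since such a $y$ exists for each such $x$, $h$ does not improve $g$.

Conversely, suppose that (A) fails at $x$. Testing $y=x$ gives $t:=e(x)>0$. By compactness there is $\tau\in(0,t)$ such that
$$e(y)>-\tau\quad\text{whenever } x\to_g y. \tag{6}$$
Put $\psi=(e+\tau)_+$ and $h=U(g+\lambda\psi)$, where $\lambda>0$ and $\lambda\|\psi\|_w<t-\tau$. Then $g\le h\le g+\lambda\psi$. By (3) and (6),
$$h(x)-g(x)=\min_y\,[\Delta_g(x,y)+\lambda\psi(y)]>0 .$$
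Thus $|e_h(x)|<|e(x)|=t$. On the other hand, if $|e_h(z)|>|e(z)|$, then $\psi(z)>0$ and $e_h(z)<0$. Hence $|e_h(z)|\le\tau+\lambda\|\psi\|_w<t$. So $h$ improves $g$. The failure of (B$_0$) is symmetric. ∎

The next lemma examines the set where a difference is largest, as is done for the discrete infinity Laplacian in [1].

**Lemma 3.** *Let $g\in G$ satisfy* (B$_\varepsilon$) *for $f$, and let $g'\in G$ satisfy* (A) *for $f'$. Then*
$$\max(g-g')\le\max(f-f')+\varepsilon/(2\delta).$$

*Proof.* We may assume that $c=\max(g-g')-\max(f-f')$ is positive. Let $K$ be the compact set on which $g-g'$ attains its maximum. Put $e=w(f-g)$ and $e'=w(f'-g')$. Then $e'\ge e+\delta c$ on $K$.

Apply (B$_\varepsilon$) at a point $y$ minimizing $e$ on $K$. By (4) the resulting point $x$ lies in $K$, so
$$\max_Ke+\min_Ke\ge-\varepsilon .$$
Apply (A) to $g'$ at a point $x$ maximizing $e'$ on $K$. By (4) the resulting point $y$ lies in $K$, so
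$$\max_Ke'+\min_Ke'\le0 .$$
Hence $2\delta c\le\varepsilon$. ∎

We now continue (1) below the level $\theta$. Fix $n\ge1$, and let $t_k=(1-k/n)\theta$, $a_0=f-\theta/w$, $b_0=f+\theta/w$, $l_0=l$ and $u_0=u$. For $k=1,\dots,n$ define successively
$$a_k=(f-t_k/w)\wedge u_{k-1},\quad l_k=La_k,\quad b_k=(f+t_k/w)\vee l_k,\quad u_k=Ub_k, \tag{7}$$
and set $S_nf=u_n$. The idea of moving all bounds at a common speed until they are blocked also underlies the algorithms for max-min fair allocation [9].

**Lemma 4.** *The function $S_nf$ belongs to $G_f$ and satisfies* (A) *and* (B$_{\theta/n}$).

*Proof.* For every $h\in G$,
$$f(x)-f(y)-d(x,y)\le\|f-h\|_w\,(1/w(x)+1/w(y)).$$
Taking the infimum over $h$ and using (3), we get $l_0\le b_0$, hence $l_0\le u_0$.

Suppose $l_{k-1}\le u_{k-1}$. Then $a_{k-1}\le a_k\le u_{k-1}$, and so $l_{k-1}\le l_k\le u_{k-1}$. This gives $l_k\le b_k\le b_{k-1}$, and so $l_k\le u_k\le u_{k-1}$. By induction, $g=u_n$ satisfies
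$$a_k\le l_k\le g\le u_k\le b_k\qquad(0\le k\le n).$$
In particular $|e|\le\theta$, where $e=e_g$.

If $e(x)\le0$, then (A) holds at $x$ with $y=x$. Otherwise choose $k\ge1$ with $t_k<e(x)\le t_{k-1}$. Since $a_k(x)\le g(x)<f(x)-t_k/w(x)$, we have $a_k(x)=u_{k-1}(x)$. By (3), for some $y$,
$$g(x)\ge u_{k-1}(x)=b_{k-1}(y)+d(x,y)\ge g(y)+d(x,y)\ge g(x).$$
Thus $x\to_g y$ and $g(y)=b_{k-1}(y)$. The last equality gives $e(y)\le-t_{k-1}\le-e(x)$.

If $e(y)\ge0$, then (B$_{\theta/n}$) holds at $y$ with $x=y$. Otherwise choose $k\ge1$ with $t_k<-e(y)\le t_{k-1}$. Since $b_k(y)\ge g(y)>f(y)+t_k/w(y)$, we have $b_k(y)=l_k(y)$. For some $x$,
$$g(y)\le l_k(y)=a_k(x)-d(x,y)\le g(x)-d(x,y)\le g(y).$$
Thus $x\to_g y$ and $g(x)=a_k(x)$, which gives $e(x)\ge t_k\ge-e(y)-\theta/n$. ∎

**Theorem 1.** *Let $G\subset E$ be fully admissible. Every $f\in E$ has exactly one strict approximation $Sf$ in $G$, and*
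$$0\le S_nf-Sf\le\frac{\theta}{2n\delta}\qquad(n\ge1). \tag{8}$$

*Proof.* By Lemmas 3 and 4, $S_nf-S_jf\le\theta/(2n\delta)$ for all $n,j$. Hence $S_nf$ converges uniformly to some $g\in G_f$.

Fix $x$, and let $y_n$ be given by (A) for $S_nf$. Then $\Delta_g(x,y_n)\to0$ and $\limsup\,[e_g(x)+e_g(y_n)]\le0$. By lower semicontinuity, any cluster point of $(y_n)$ verifies (A) for $g$ at $x$. In the same way $g$ satisfies (B$_0$). So $g$ is balanced.

Lemma 3 shows that no other element is balanced for $f$. Applied to $g$ and $S_nf$ in both orders, it also gives (8). Lemma 2 finishes the proof. ∎

In particular, for finite $X$ the function $Sf$ is Rice's strict approximation.

**Corollary 1.** *For every weight $w$, the map $S$ preserves order, commutes with addition of constants, and satisfies $\|Sf-Sf'\|\le\|f-f'\|$. Moreover,*
$$S\big(Sf+\lambda(f-Sf)\big)=Sf\qquad(\lambda\ge0). \tag{9}$$

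*Proof.* Lemma 3 gives $\max(Sf-Sf')\le\max(f-f')$, from which the first three assertions follow. Conditions (A) and (B$_0$) persist when $e$ is multiplied by $\lambda\ge0$, which gives (9). ∎

**Corollary 2.** *Let $e=w(f-Sf)$.*

(a) *If $h\in G$, $\sigma\in\mathbb R$ and $K=\{h-Sf>\sigma\}$, then $\sup_K|e|=\sup_Ke_-$.*

(b) *For $E=C_b(X)$, the error-determining set $N_f=\bigcap_{h\in G_f}\{|e_h|=\theta\}$ of* [12] *equals $\{|e|=\theta\}$.*

*Proof.* In the compact model, (a) follows from (A) and (4). It passes to $E$ by (2). If $|e(x)|=\theta>|e_h(x)|$, then (5) shows that $h\notin G_f$. This proves (b). ∎

**Example 1.** Let $w=1$, $f(x)=x^2$ on $[-1,1]$, and let $G$ consist of the continuous nondecreasing functions. As computed in [12], $l=\frac12$ and $u=\frac12+x_+^2$. The function $\frac12\vee x_+^2$ is balanced: use $y=0$ in (A) wherever $e>0$, and $x=-1$ in (B$_0$) wherever $e<0$. So it equals $Sf$. It differs from $l$, $u$ and $(l+u)/2$.

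The next example shows that one alternative in Definition 1(ii) is not enough, even for a convex cone. The mechanism is an infinite chain of increasing errors, as in [11, Proposition 2.1].

**Example 2.** Let $X=\{1,2,\dots\}$, $w=1$, and
$$G=\{g\in B(X):g(2j-1)\le g(2j),\ \ 4g(2j+1)\le g(2j)\ \text{ for all } j\ge1\}.$$
One obtains $Lr$ by raising the even coordinates of $r$ as far as necessary, and $Ur$ by lowering the odd ones. Subtraction of positive constants preserves $G$. So $G$ is admissible with respect to $B(X)$.

Let $f(k)=(-1)^{k+1}(1-2^{-k})$ and $v(2j-1)=v(2j)=4^{-j}$. For $0\le\lambda\le\frac25$ the function $g=\lambda v$ satisfies every constraint with equality. Its errors alternate in sign, and
$$|e_g(k)|=\begin{cases}1-(1+\lambda/2)2^{-k},&k\text{ odd},\\ 1-(1-\lambda)2^{-k},&k\text{ even},\end{cases}$$
is nondecreasing in $k$. If $h\in G$ has a smaller absolute error than $g$ at $k$, then the constraint linking $k$ and $k+1$ forces a larger one at $k+1$. Hence no $h$ improves $g$, and $f$ has a continuum of strict approximations.

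## 3. Order-Preserving Selections

A *metric selection* is a map $P:E\to G$ with $Pf\in G_f$ for all $f$. It is *sunny* if $P(Pf+\lambda(f-Pf))=Pf$ for all $f$ and $0<\lambda\le1$.

**Theorem 2.** *Let $G\subset E$ be nonempty and invariant under addition of real constants, and let $w$ be any weight. Then $G$ has an order-preserving metric selection if and only if it is admissible with respect to $E$. In that case $S$ is the only metric selection which is both order-preserving and sunny.*

*Proof.* If $G$ is admissible, then it is fully admissible, and $S$ has both properties by Corollary 1.

Let $P$ be an order-preserving metric selection and let $r\in E$. Define $r_0=r$ and $r_{k+1}=r_k\vee Pr_k$, and let $\theta_k$ be the weighted distance from $r_k$ to $G$. Then
$$\|r_{k+1}-r_k\|_w\le\theta_k,\qquad 0\le r_{k+1}-Pr_k\le\theta_k/w .$$
Approximating $r_{k+1}$ by $Pr_k+\theta_k/(2\|w\|)\in G$, we obtain $\theta_{k+1}\le(1-1/(2\kappa))\theta_k$. Thus $r_k$ converges in norm to a function $r_\infty\ge r$ at distance zero from $G$, and $r_\infty=Pr_\infty\in G$. If $h\in G$ and $h\ge r_k$, then $h=Ph\ge Pr_k$, so $h\ge r_{k+1}$. Hence $r_\infty$ is the least majorant of $r$ in $G$. The greatest minorant is constructed symmetrically, so $G$ is admissible.

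Now let $P$ also be sunny, and put $g=Pf$, $e=e_g$. By symmetry it suffices to verify (A). Suppose it fails at $x$, and take $0<\tau<t=e(x)$ as in (6). For $0<\lambda\le1$ let
$$f_\lambda=g+\lambda e/w,\qquad h=U(f_\lambda+\lambda\tau/w).$$
By (3),
$$h(x)-g(x)=\min_y\,\big[\Delta_g(x,y)+\lambda(e(y)+\tau)/w(y)\big].$$
On the compact set $\{e\le-\tau\}$ the function $\Delta_g(x,\cdot)$ has a positive lower bound, by (6). Off that set the second term is positive. So we can fix $\lambda$ small enough that $h(x)>g(x)$. Then
$$\rho:=\max\{\lambda\tau,\ w(x)(f_\lambda(x)-h(x))\}<\lambda t .$$
The function $f'=f_\lambda\wedge(h+\rho/w)$ satisfies $\|f'-h\|_w\le\rho$ and $f'(x)=f_\lambda(x)$. But $Pf'\le Pf_\lambda=g$, and so
$$\|f'-Pf'\|_w\ge w(x)(f_\lambda(x)-g(x))=\lambda t>\rho .$$
This contradicts the optimality of $Pf'$. ∎

## 4. Semi-Isotone Approximation

We begin with a lemma which also serves in Section 5. Let $\mu$ be a Borel probability measure on a compact metric space $X$, let $G$ be fully admissible in $C(X)$, and let $f,w\in L_\infty(\mu)$ with $\delta>0$. For $1<p<\infty$ the closure $\overline G$ of $G$ in $L_p(\mu)$ is a convex sublattice invariant under constants. Let $g_p$ be the unique minimizer of
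$$\int|w(f-h)|^p\,d\mu,\qquad h\in\overline G,$$
and put $e_p=w(f-g_p)$. The following level-set inequality is of a kind standard in isotonic regression.

**Lemma 5.** *If $g\in G$, $\sigma\in\mathbb R$ and $K=\{g_p-g>\sigma\}$, then*
$$\int_Kw\,(e_p)_-^{p-1}\,d\mu\le\int_Kw\,(e_p)_+^{p-1}\,d\mu. \tag{10}$$
*With $X$ in place of $K$, equality holds.*

*Proof.* For $\lambda>0$ let $\psi_\lambda=1\wedge\lambda^{-1}(g_p-g-\sigma)_+$. Then
$$g_p-\lambda\psi_\lambda=\big(g_p\wedge(g+\sigma)\big)\vee(g_p-\lambda)\in\overline G,$$
so $\lambda^{-1}\int(|e_p+\lambda w\psi_\lambda|^p-|e_p|^p)\,d\mu\ge0$. As $\lambda\to0$, $\psi_\lambda$ tends boundedly to the indicator of $K$, and dominated convergence gives (10). Varying $g_p$ by constants gives the last assertion. ∎

For the rest of this section $X=[0,1]^m$, with the coordinatewise order, the maximum metric and Lebesgue measure $\mu$. Let $f,w,s$ be continuous, $s\ge0$, and
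$$G=P_s\cap C(X)=\{g\in C(X):g(x)\le g(y)+s(x)\text{ whenever }x\le y\}.$$
By [12, Lemma 4], the greatest minorant and least majorant of $r$ in $P_s$ are
$$Ur(x)=r(x)\wedge\big[s(x)+\min_{y\ge x}r(y)\big],\qquad Lr(y)=r(y)\vee\max_{x\le y}[r(x)-s(x)]\qquad(r\in C(X)).$$
These functions are continuous, since, for instance, $\min_{y\ge x}r(y)=\min_{z\in X}r(x\vee z)$. So $G$ is fully admissible.

A lower semicontinuous function is the supremum of its continuous minorants. Comparing the formula for $U$ with (3), we therefore find, for $x\ne y$, that $d(x,y)=s(x)$ if $x\le y$ and $d(x,y)=+\infty$ otherwise. Hence
$$\text{for }x\ne y,\qquad x\to_gy\iff x\le y\ \text{ and }\ g(x)=g(y)+s(x). \tag{11}$$

Write $\omega(r;\cdot)$ for the modulus of continuity of $r$. For $n\ge1$ let $V_n=\{0,1/n,\dots,1\}^m$.

**Lemma 6.** *Let $g=Sf$, $e=e_g$, and $\Omega\ge\|w\|\,\omega(f;1/n)+\theta\,\omega(w;1/n)/\delta$. Then $\{e>\Omega\}$ is covered by the closed sets*
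$$A_v=\{x\in X:x+v\in X,\ \ g(x)=g(x+v)+s(x),\ \ e(x+v)\le\Omega-e(x)\},\qquad v\in V_n.$$

*Proof.* Let $e(x)>\Omega$, and take $y$ from (A). Then $e(y)<0$, so $y\ne x$. By (11), $x\le y$ and $g(x)=g(y)+s(x)$. Round the coordinates of $y-x$ down to get $v\in V_n$, and put $z=x+v$. Then $x\le z\le y$, and $z$ is within $1/n$ of $y$.

We have $g(z)\ge g(x)-s(x)=g(y)$ and $|f(y)-g(y)|\le\theta/\delta$. Therefore
$$e(z)\le w(z)(f(z)-g(y))\le e(y)+\Omega\le\Omega-e(x)<0 .$$
By (B$_0$) and (11) there is $x'\le z$ with $g(z)=g(x')-s(x')$. As $x'\le y$, this gives $g(z)\le g(y)$. So $g(z)=g(y)$ and $x\in A_v$. ∎

**Theorem 3.** *Let $f,w,s$ be continuous on $[0,1]^m$ and let $G=P_s\cap C(X)$. For all $p>1$ and $n\ge1$,*
$$\|g_p-Sf\|_{L_\infty}\le\frac1\delta\left(\Omega_n+\frac{\theta\log(\kappa(n+1)^m)}{2(p-1)}\right), \tag{12}$$
*where $\Omega_n=\|w\|\,[\omega(f;1/n)+\omega(s;1/n)]+\theta\,\omega(w;1/n)/\delta$. In particular, $g_p\to Sf$ in $L_\infty$. If $f,w,s$ are Hölder of exponent $\alpha\in(0,1]$, then*
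$$\|g_p-Sf\|_{L_\infty}\le\frac{m\theta}{2\alpha\delta}\,\frac{\log p}{p}+O(1/p). \tag{13}$$

*Proof.* We may assume $\theta>0$. Put $g=Sf$, $e=e_g$, $\varphi=g_p-g$, and let $\Omega$ be as in Lemma 6. Take $\beta>0$, and define $\sigma=(\Omega+\beta)/\delta$ and $K=\{\varphi>\sigma\}$. On $K$ we have $e_p<e-\Omega-\beta$.

For each $v\in V_n$, the inequality $g_p(x)\le g_p(x+v)+s(x)$ holds for almost all $x$ with $x,x+v\in X$, since it passes to limits in $L_p$. Thus $\varphi(x)\le\varphi(x+v)$ for almost all $x\in A_v$.

If $x\in K$ and $e_p(x)\ge0$, then $e(x)>\Omega+\beta$, so $x$ lies in some $A_v$. For almost all such $x$ it follows that $x+v\in K$ and
$$e_p(x)\le e(x)-\beta,\qquad -e_p(x+v)>e(x)+\beta. \tag{14}$$
Since $(1-t)/(1+t)\le\exp(-2t)$ on $[0,1]$ and $e(x)\le\theta$, we obtain
$$e_p(x)\le\exp(-2\beta/\theta)\,(e_p)_-(x+v).$$
Integrating over each $A_v\cap K\cap\{e_p\ge0\}$ and summing over $v$ gives
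$$\int_Kw\,(e_p)_+^{p-1}d\mu\le\kappa(n+1)^m\exp\!\big(-2\beta(p-1)/\theta\big)\int_Kw\,(e_p)_-^{p-1}d\mu .$$
Suppose the factor on the right is less than $1$. Then (10) shows that $K\cap\{e_p<0\}$ is null. By (14), the rest of $K$ is covered, up to a null set, by finitely many translates of this set. So $K$ is null. Hence, almost everywhere,
$$g_p-Sf\le\frac1\delta\left(\Omega+\frac{\theta\log(\kappa(n+1)^m)}{2(p-1)}\right). \tag{15}$$

For the opposite bound, let $x^*=(1,\dots,1)-x$ and $h^*(x)=s(x^*)-h(x^*)$. The map $h\mapsto h^*$ takes $P_s$ onto the class defined by $s(x^*)$. With the weight $w(x^*)$, it reflects errors and changes their sign. It therefore preserves $\theta$, strict approximations and best $L_p$ approximations. Since $\omega(f^*;\cdot)\le\omega(f;\cdot)+\omega(s;\cdot)$, we may apply (15) with $\Omega=\Omega_n$ to both $f$ and $f^*$. This proves (12).

Letting $p\to\infty$ and then $n\to\infty$ gives convergence. The choice $n=\lceil p^{1/\alpha}\rceil$ gives (13). ∎

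**Example 3.** The constant in (13) cannot be lowered, for any $m$ and $\alpha$. Let $w=1$, $s=0$ and
$$f(x)=1\wedge\big(4\max_i(1-x_i)^\alpha-1\big).$$
The zero function is balanced: use $y=(1,\dots,1)$ in (A) and $x=0$ in (B$_0$). So $Sf=0$ and $\theta=1$.

Let $q=p-1\ge1$. By the last assertion of Lemma 5, $(f-g_p)_+$ and $(f-g_p)_-$ have the same $L_q$ norm. Hence
$$2\|g_p\|_{L_\infty}\ge\|f_+\|_q-\|f_-\|_q .$$
Since $f=1$ on a set of positive measure, $\|f_+\|_q\ge1-O(1/q)$. Also
$$\|f_-\|_q^q\le\int_0^\infty\exp(-4qt^\alpha)\,mt^{m-1}dt=O(q^{-m/\alpha}).$$
Consequently $\|g_p-Sf\|_{L_\infty}\ge\dfrac m{2\alpha}\dfrac{\log p}p-O(1/p)$.

## 5. Approximation by Equicontinuous Subsets

Let $X$ be a compact metric space, and let $\mu$ be a Borel probability measure which is positive on nonempty open sets. Let $G$ be a nonempty, closed, equicontinuous sublattice of $C(X)$, invariant under addition of real constants. The main example is
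$$H_\omega=\{g:|g(x)-g(y)|\le\omega(\operatorname{dist}(x,y))\text{ for all }x,y\},$$
where $\omega$ is a modulus of continuity.

**Lemma 7.** *The set $G$ is closed in $L_p(\mu)$. It is fully admissible in $L_\infty(\mu)$ and in $C(X)$. For continuous $f$ and $w$, the strict approximations in these two spaces coincide.*

*Proof.* The measures of the balls of a given radius have a positive lower bound. So an $L_p$-bounded subset of $G$ is uniformly bounded, and hence relatively compact in $C(X)$. This proves the first assertion.

Given $r\in L_\infty(\mu)$, choose $h_0\in G$ with $h_0\le r$. The set $\{h\in G:h_0\le h\le r\text{ a.e.}\}$ is compact and stable under $\vee$. An element maximizing $\int h\,d\mu$ on it is therefore the greatest minorant of $r$ in $G$. The least majorant is obtained in the same way.

For continuous functions, pointwise and almost everywhere inequalities agree. So the iteration (7) is the same in both spaces, and (8) gives the last assertion. ∎

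**Theorem 4.** *Let $X,\mu,G$ be as above, and let $f,w\in L_\infty(\mu)$ with $\delta>0$. Then $g_p\to Sf$ uniformly on $X$ as $p\to\infty$.*

*Suppose in addition that $X=[0,1]^m$, $\mu$ is Lebesgue measure, $f$ and $w$ are Hölder continuous, and $G\subset H_\omega$ with $\omega(t)=O(t^\alpha)$ for some $\alpha>0$. Then*
$$\|g_p-Sf\|=O(p^{-1}\log p).$$

*Proof.* Assume $\theta>0$, and put $g=Sf$, $e=e_g$, $\varphi=g_p-g$. Fix $\eta>0$ and an integer $N\ge1$. After discarding a null set, partition $X$ into finitely many sets of positive measure, on each of which $e$ oscillates by at most $\delta\eta$ and every member of $G$ by at most $\eta/2$. Let $\gamma=\gamma(\eta)>0$ be the least measure of a cell; it does not depend on $p$. We shall prove
$$\|g_p-Sf\|\le\frac{\theta}{\delta N}+(N+2)\eta+\frac{\theta\log(\kappa/\gamma)}{\delta(p-1)}. \tag{16}$$

Choose any $\sigma_0$ with
$$\delta\sigma_0>\frac\theta N+2\delta\eta+\frac{\theta\log(\kappa/\gamma)}{p-1}, \tag{17}$$
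and suppose that $\max\varphi>\sigma_0+N\eta$. For $\sigma\le\sigma_0+N\eta$ the open set $K_\sigma=\{\varphi>\sigma\}$ has positive measure. Let $T(\sigma)$ be the essential supremum of $|e|$ on it. The function $T$ is nonincreasing, with values in $[0,\theta]$. So among the numbers $\sigma_0+j\eta$, $0\le j<N$, there is one, say $\sigma$, with
$$T(\sigma+\eta)\ge T(\sigma)-\theta/N .$$

Since $g_p\in G$, Corollary 2(a) shows that $-e\ge T(\sigma+\eta)-\delta\eta$ on a subset of $K_{\sigma+\eta}$ of positive measure. Let $V$ be a cell meeting this subset. Then $V\subset K_\sigma$, and on $V$
$$-e_p=-e+w\varphi\ge T(\sigma)-\theta/N-2\delta\eta+\delta\sigma>T(\sigma).$$
On the other hand, $e_p\le T(\sigma)-\delta\sigma_0$ almost everywhere on $K_\sigma$. Lemma 5 now gives
$$\delta\gamma\,T(\sigma)^{p-1}<\|w\|\,\big(T(\sigma)-\delta\sigma_0\big)_+^{p-1}.$$
Thus $\delta\sigma_0<T(\sigma)\le\theta$, and
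$$\gamma/\kappa<(1-\delta\sigma_0/\theta)^{p-1}\le\exp\!\big(-(p-1)\delta\sigma_0/\theta\big).$$
This contradicts (17). Hence $\max\varphi$ is at most the right side of (16). The same argument for $-f$ and $-G$ bounds $\max(-\varphi)$, and (16) is proved.

Letting $p\to\infty$, then $\eta\to0$, and then $N\to\infty$ gives uniform convergence.

Under the additional assumptions $e$ is Hölder continuous. A partition into congruent cubes then gives $\gamma(\eta)\ge c\eta^A$ for $0<\eta\le1$, with positive constants $c,A$. It remains to take $N=\lceil p\rceil$ and $\eta=p^{-2}$ in (16). ∎

**Example 4.** The order in Theorem 4 is attained. Let $X=[0,1]$, $w=1$, and $G=H_\omega$ with $\omega(t)=t$. Let $f_0$ be the function of Example 3 for $m=\alpha=1$, and put $f(x)=f_0(x)-x$. For $g(x)=-x$ we have $x\to_gy$ whenever $x\le y$. So $g$ is balanced, as in Example 3, and $Sf=g$. The calculation made there, applied to $f-g=f_0$, gives
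$$\|g_p-Sf\|\ge\frac{\log p}{2p}-O(1/p).$$

**Remark.** The limit in Theorem 4 depends on $\mu$ only through its null sets. For continuous $f$ and $w$ it is the same for all measures of full support, by Lemma 7. Equicontinuity cannot simply be dropped: the nondecreasing functions are fully admissible in $L_\infty[0,1]$, and for them the Pólya algorithm may diverge [4].
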